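# Subdata Selection under an Arithmetic Budget: A Small-Noise Convolution Theorem, Matching Algorithms, and Efficiency Exponents for Second-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based optimal subdata selection (IBOSS) trades statistical efficiency for computing time, but its optimality theory compares subsets only with other subsets. We compare them with every estimator computable in $T$ real arithmetic operations and comparisons. Consider the second-order model in $p$ variables with normal errors, at almost every design and coefficient vector. We prove that, as the noise level tends to zero, such an estimator either has divergent standardized error or behaves as least squares on a subdata plus conditionally independent noise. The size $k$ of the subdata is limited by matrix multiplication: the product of a $p\times p$ and a $p\times k$ matrix must have border rank at most $180T$. Hence no estimator of cost $T$ has a smaller worst-case standardized risk than the optimal subdata of that size.

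For $k$ polynomial in $p$, the bound is attained up to a factor $p^{o(1)}$ in cost, provided that selection is free and the budget covers one inversion of the information matrix. When selection is charged and the budget also covers reading the data, we determine the best efficiency exponent for well-conditioned normal and $t_\nu$ covariates ($\nu\ge2$), in terms of the rectangular matrix multiplication exponent. For models of degree $d\ge5$ in $p\ge2$ continuous variables we obtain an unconditional gap: with $Cnp$ rational operations and comparisons on $n$ observations, the asymptotic worst-case efficiency for the mean response is at most $9C/\log_2d$.

*Keywords:* Border rank, Computation complexity, Convolution theorem, IBOSS, Statistical efficiency

## 1 Introduction

When a data set is too large to fit in the time available, one can fit a well-chosen part of it. Wang, Yang, and Stufken (2019) used optimal design to choose that part for first-order models. He, Li, Song, and Yang (2022) carried the IBOSS approach to second-order models. By keeping $k$ of the $n$ observations, they reduced the cost from $O(np^4+p^6)$ to $O(np+kp^4+p^6)$, and they presented the method as a response to the trade-off between computation and statistical efficiency. Later work characterizes or closely approaches the best subset of a given size (Reuter & Schwabe, 2023; Yang et al., 2026).

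These results leave the trade-off itself undetermined, because a fast estimator need not use a subset. It could touch every observation lightly, through a sketch or a few gradient steps. For first-order models on tall data, this recovers full-data efficiency in nearly linear time (Rokhlin & Tygert, 2008; Cohen et al., 2015). The second-order model is the simplest polynomial model in which more is at stake, since a row of $p$ numbers generates about $p^2/2$ regressors.

Existing lower bounds do not address this question. Some concern a restricted class, such as random subsampling (Wang, Yang, & Stufken, 2019) or sketching (Pilanci & Wainwright, 2016). Others separate polynomial from superpolynomial time under a complexity conjecture (Zhang, Wainwright, & Jordan, 2014). Chandrasekaran and Jordan (2013) and Sussman, Volfovsky, and Airoldi (2015) formulated frontiers between risk and running time, and studied them within specified families of procedures.

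This paper treats all estimators in the algebraic computation tree model. We follow the three steps of the framework of He et al. (2022).

1. *Step 1: Characterization.* At almost every design and coefficient vector, an estimator whose error is of the order of the noise is, in the small-noise limit, a subdata estimator plus noise. Using $k$ observations costs at least a constant times the border rank of a $p\times p$ by $p\times k$ matrix product (Theorem 1). This is the main result, and it holds even when a single coefficient is estimated.
2. *Step 2: Algorithm.* Apart from a term that does not grow with $k$, and up to logarithmic factors, a given subdata in general position can be fitted at the cost of that product (Theorem 2).
3. *Step 3: Asymptotic properties.* For well-conditioned normal and $t_\nu$ covariates with $n$ polynomial in $p$, we find the best efficiency exponent at every budget that covers reading the data and one matrix inversion (Theorem 3).

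Theorem 1 has the form of the convolution theorem of Hájek (1970), in Le Cam's almost-everywhere version (van der Vaart, 1998, Chapter 8), with the information matrix now determined by the budget. Its proof borrows from algebraic complexity the idea of differentiating a program (Strassen, 1973a; Baur & Strassen, 1983). The closest work in technique is Bürgisser, Karpinski, and Lickteig (1991), who used derivatives to reduce matrix multiplication to exact problems of linear algebra. In our setting no output is prescribed. The reduction has to be extracted from a bound on the risk, for a program that may be biased and may branch on the responses.

Section 2 presents the three steps. Section 3 treats higher-order models and explains the scope of the lower bound. The proofs are in the appendix.

## 2 The trade-off in second-order models

### 2.1 Model setup and cost of an estimator

Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^p$. Let $f(x)$ list the $m=(p+1)(p+2)/2$ monomials of degree at most two, and put $q_\beta(x)=\beta^Tf(x)$. With $F=F(X)$ the matrix of rows $f(x_i)^T$, the model is

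$$y=F\beta+\sigma z,\qquad z\sim N(0,I_n),\quad\sigma>0.\tag{2.1}$$

The target is $L\beta$, for a fixed matrix $L$ with at most $m$ rows. For $S\subseteq\{1,\dots,n\}$, write

$$M(S)=F_S^TF_S,\qquad\hat\beta(S)=M(S)^+F_S^Ty_S,\qquad V(S)=LM(S)^+L^T,$$

where $+$ denotes the Moore–Penrose inverse. Call $S$ *feasible* if $\ker F_S\subseteq\ker L$. In that case $L\hat\beta(S)$ is unbiased with covariance $\sigma^2V(S)$. The value of the optimal subdata of size $k$ is

$$A(k)=\min\{\operatorname{tr}V(S):S\text{ feasible},\ |S|\le k\},$$

with $\min\emptyset=\infty$.

A *program* receives $X$, $y$ and $\sigma$. Each step either applies one of $+,-,\times,\div,\sqrt{\ }$ to inputs, real constants or earlier results, or branches on the sign of one of these. The program returns a list of its results, and it never divides by zero or takes the root of a negative number. Its *cost* is the largest number of steps on any input. This is the algebraic computation tree of Ben-Or (1983).

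An *estimator of cost $T$* is a countable list of programs of cost at most $T$, together with a rule for choosing one. The rule may use $X$ and independent random numbers, but not $y$ or $\sigma$, and it is free of charge. Thus the lower bounds allow randomization and arbitrarily expensive subdata selection. An estimator is *fully charged* if its list has one member. The risk and efficiency of an estimator $\hat\gamma$ at $X$ are

$$\operatorname{risk}(\hat\gamma)=\sup_{\beta,\sigma}\sigma^{-2}E\|\hat\gamma-L\beta\|^2,\qquad\operatorname{eff}(\hat\gamma)=A(n)/\operatorname{risk}(\hat\gamma).$$

The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is the least $b$ such that it is a limit of forms of rank at most $b$. Let $R(p,k)$ be the border rank of

$$\sum_{i=1}^ku_i^TBv_i,\qquad B\in\mathbb R^{p\times p},\quad u_i,v_i\in\mathbb R^p,\tag{2.2}$$

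the form that represents a $p\times p$ by $p\times k$ matrix product.

For $\rho\ge1$, let $\omega(\rho)$ be the exponent of this product when $k=p^{\rho+o(1)}$. We use the following standard facts (Bini, 1980; Lotti & Romani, 1983; Bürgisser, Clausen, & Shokrollahi, 1997). For such $k$, $R(p,k)=p^{\omega(\rho)+o(1)}$, and the product can be computed in $p^{\omega(\rho)+o(1)}$ operations with its three dimensions in any order. The function $\omega$ is continuous and nondecreasing, and $\rho+1\le\omega(\rho)\le\rho-1+\omega(1)$. A positive definite $m\times m$ matrix can be inverted in $m^{\omega(1)+o(1)}$ operations.

### 2.2 Step 1: Characterization of fast estimators

Define

$$k(T)=\max\{k\le n:\ kp\le2T,\ R(p,k)\le180T\}.\tag{2.3}$$

**Theorem 1** *(Convolution theorem). Let $\hat\gamma$ be an estimator of $L\beta$ of cost $T$ under Model (2.1). For Lebesgue-almost every $(X,\beta)$ there are a random set $S$ with $|S|\le k(T)$ and a random vector $\Delta$, possibly equal to $\infty$, with the following properties. Both are functions of $z$ and the chosen program, and the limits hold almost surely as $\sigma\to0$.*

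*(i) On $\{\Delta=\infty\}$, $\|\hat\gamma-L\beta\|/\sigma\to\infty$.*

*(ii) On $\{\Delta\ne\infty\}$, the set $S$ is feasible and*

$$\hat\gamma=L\hat\beta(S)+\sigma\Delta+o(\sigma).$$

*(iii) Given $(S,\Delta)$ with $\Delta\neq\infty$, the vector $\{L\hat\beta(S)-L\beta\}/\sigma$ is $N(0,V(S))$.*

The program may read every entry of $X$ and $y$. The set $S$ consists of the observations whose noise it separates from the signal. By (iii), letting the responses influence this set does not improve on the variance of a set fixed in advance.

Matrix multiplication enters for the following reason. To expose $z_i$, the program must cancel $q_\beta(x_i)$ from $y_i$. Its derivatives with respect to $x_i$ then reveal $\nabla q_\beta(x_i)$, and the gradients of a quadratic at $k$ points form a matrix product. The proof must handle three difficulties: the program branches, the cancellation holds only in a limit, and the responses supply the values $q_\beta(x_i)$ for free.

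**Corollary 1** *For every estimator of cost $T$ and almost every $X$, the following hold.*

*(i) $\operatorname{risk}(\hat\gamma)\ge A(k(T))$. In fact, $\liminf_{\sigma\to0}\sigma^{-2}E\|\hat\gamma-L\beta\|^2\ge A(k(T))$ for almost every $\beta$.*

*(ii) If $E(\hat\gamma-L\beta)(\hat\gamma-L\beta)^T\preceq\sigma^2W$ for all $\beta$ and $\sigma$, then $W\succeq\sum_S\pi(S)V(S)$ for some distribution $\pi$ on feasible sets of size at most $k(T)$.*

For a linear unbiased estimator, $\sigma^2W$ can be taken to be the covariance matrix, so (ii) holds at every noise level. Trace and $\det^{1/\dim}$ are concave and increasing. Thus, under each of the $A$-, $c$- and $D$-criteria, such an estimator is no better than a single subdata of size $k(T)$.

### 2.3 Step 2: A matching algorithm

Forming $M(S)$ directly takes order $kp^4$ operations. However, a product of $F_S$ or $F_S^T$ with a vector needs only $X_SB$ or $X_S^T\operatorname{diag}(w)X_S$, for a matrix $B$ or a vector $w$, and $O(kp)$ further operations. Let $\mu(p,k)$ bound the cost of these two matrix-vector products. Let $\mu_0(m)$ bound the cost of multiplying two $m\times m$ matrices and of inverting a positive definite one.

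The algorithm below combines the repeated halving of Cohen et al. (2015) with preconditioning in the manner of Rokhlin and Tygert (2008). Its ingredients are known, and its role is to show that Theorem 1 is sharp. Here $C$ is a large absolute constant.

**Algorithm 1** *Given $S$ with $|S|=k\ge m$, perform the following steps.*

1. *Order $S$ at random and let $S_j$ be its first $\lceil k/2^j\rceil$ elements. Let $J$ be the last index with $|S_J|\ge m$. Put $Z_J=F_{S_J}$, regarding its rows as kept with probability one.*
2. *For $j=J-1,\dots,0$, let $N=Z_{j+1}^TZ_{j+1}$. Draw a matrix $\Pi$ with $t=\lceil C\log k\rceil$ rows and independent entries $\pm t^{-1/2}$, and compute $\ell_i=\|\Pi Z_{j+1}N^{-1}f(x_i)\|^2$ for $i\in S_j$. Round $\min(1,C\ell_i\log k)$ up to a positive multiple $\pi_i$ of $1/k$. Keep each $i$ independently with probability $\pi_i$, and let $Z_j$ have the kept rows $\pi_i^{-1/2}f(x_i)^T$.*
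3. *Put $N=Z_0^TZ_0$ and $b_0=N^{-1}\sum\pi_i^{-1}f(x_i)y_i$, summing over the rows of $Z_0$. Return the result of $\lceil C\log k\rceil$ iterations of*
$$b_{l+1}=b_l+\tfrac12N^{-1}F_S^T(y_S-F_Sb_l).$$

*Stop and return zero if some $N$ is singular or if Step 2 keeps more than $m\log^3k$ rows in total.*

**Theorem 2** *Suppose that every $m$ rows of $F_S$ are linearly independent. Algorithm 1 costs $O(\{\mu(p,k)+\mu_0(m)\}\log^4k)$. With probability $1-O(1/\log k)$ over its random choices, it defines a linear unbiased estimator of $\beta$ with covariance at most $(1+1/k)\sigma^2M(S)^{-1}$.*

With ordinary matrix multiplication the cost is $O((kp^2+p^6)\log^4k)$. With the fastest multiplication it meets the lower bound.

**Corollary 2** *Fix $\rho>2$ with $\omega(\rho)\ge2\omega(1)$. Let $k=\lceil p^\rho\rceil\le n$ and $p\to\infty$. Some estimator of cost $p^{\omega(\rho)+o(1)}$ has risk at most $(1+1/k)A(k)$ for almost every $X$. Every estimator with risk below $A(k)$ on a set of designs of positive measure has cost at least $p^{\omega(\rho)-o(1)}$.*

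The condition on $\rho$ holds for $\rho\ge5$. Given the bound $\omega(1)\le9/4$ of OpenAI (2026), it holds for $\rho\ge7/2$.

### 2.4 Step 3: Asymptotic properties

Corollary 2 does not charge for finding the subdata. We now charge for everything. Let the $x_i$ be independent $t_\nu(0,\Sigma)$ vectors with fixed $\nu\in[2,\infty]$, where $\nu=\infty$ means $N(0,\Sigma)$. Assume that the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. Let $L_1\beta$ be the main effects, and let $L_2\beta$ be the quadratic and interaction effects.

**Theorem 3** *Let $p\to\infty$ and $n=p^{\kappa+o(1)}$ with $\kappa>2$. Fix $\tau\ge\max\{\kappa+1,2\omega(1)\}$ and define*

$$\rho=\max\{t\le\kappa:\omega(t)\le\tau\},\qquad e_j=(\kappa-\rho)\Big(1-\frac{2j}{\nu}\Big)_+,\quad j=1,2.$$

*Each of the following bounds holds with probability tending to one.*

*(i) Every sequence of estimators of $L_j\beta$ of cost at most $p^{\tau+o(1)}$ has efficiency at most $p^{-e_j+o(1)}$.*

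*(ii) There are fully charged estimators of cost at most $p^{\tau+o(1)}$ with efficiency at least $p^{-e_j-o(1)}$ for both $j$. With $k=\min(\lfloor n/2\rfloor,\lceil p^\rho\rceil)$, they apply Algorithm 1 to the first $k$ rows together with the $k$ other rows of largest Euclidean norm.*

For normal covariates and budgets in this range, efficiency $p^{-o(1)}$ is attainable exactly when $\tau\ge\omega(\kappa)$. For the second-order effects the same is true for every $\nu>4$. At $\nu=4$, where the kurtosis becomes infinite, the loss in the exponent disappears at every admissible budget. This agrees with the empirical finding of He et al. (2022) that heavy tails favor subdata.

Take $\kappa+1\ge2\omega(1)$ and the nearly linear budget $\tau=\kappa+1$. The bound $\omega(t)\le t+1+1/(4t)$ (Uznański, 2026; Amanov, van den Berg, & Zuiddam, 2026) gives

$$\kappa-\rho\le\tfrac12\big(\kappa-\sqrt{\kappa^2-1}\big),$$

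with equality if that bound is tight. The gap $\kappa-\rho$ is positive if and only if $\omega(\kappa)>\kappa+1$. We do not prove that inequality. Lower bounds for matrix multiplication have recently been claimed (see Bringmann & Gorbachev, 2026), and nothing here relies on them.

## 3 Discussion

### 3.1 Characterization for higher-order models

For models of higher degree, a superlinear bound can be proved outright. Let $f$ now list all monomials of degree at most $d$.

**Theorem 4** *Let $p\ge2$ and $d\ge5$, and consider estimators that take no square roots. Theorem 1 and Corollary 1 hold with $k(T)$ replaced by $9T/(p\log_2d)$.*

*In particular, fix $p$, $d$ and $C$. Let the $x_i$ be i.i.d. with a density and finite moments of order $2d$, and let $L=Ef(x_1)^T$, so that $L\beta$ is the mean response. Every sequence of such estimators of cost at most $Cnp$ satisfies*

$$\limsup_{n\to\infty}\operatorname{eff}(\hat\gamma)\le\frac{9C}{\log_2d}\quad\text{almost surely}.$$

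The proof replaces border rank by the degree bound of Strassen (1973b).

### 3.2 Scope of the lower bound

The small-noise limit, or the supremum in the risk, cannot simply be dropped. For standard normal covariates, $n^{-1}\sum_ix_{i1}x_{i2}y_i$ estimates one interaction at cost $O(n)$. Its mean squared error, averaged over $X$, is $O(\{\sigma^2+Eq_\beta(x_1)^2\}/n)$, which is the full-data rate when the signal-to-noise ratio is bounded. Our results give the price of an error that scales with the noise whatever the signal, as the error of least squares does. They do not say how small $\sigma$ must be for a given biased estimator.

The cost model uses exact real arithmetic, without integer parts or transcendental functions. Null sets, such as designs on a grid or exactly sparse $\beta$, are not covered. Finally, the constant 180 is not optimized, and the second condition in (2.3) can be active only for $p>90$.

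## Appendix

Lemmas 1 and 2 hold for the polynomial model of any degree $d\ge1$. Fix one program of cost $T$. Write $\theta=(X,\beta,z)$ and $e=(\hat\gamma-L\beta)/\sigma$. By substituting $y=F\beta+\sigma z$, regard all quantities as functions of $(\theta,\sigma)$.

Let $\Omega$ be an open connected set of values of $\theta$. Call $v(\theta,\sigma)$ *regular* on $\Omega$ if

$$v=s^aG(\theta,s),\qquad s=\sigma^{1/2^j},$$

for some integers $a$ and $j\ge0$, with $G$ real analytic near $\Omega\times\{0\}$. Such identities are understood to hold for $s>0$ in a neighborhood of $\Omega\times\{0\}$. Unless $v\equiv0$, we choose $a$ so that $h=G(\cdot,0)\not\equiv0$, and we call $h$ the *leading coefficient*. It does not depend on $j$.

A set or function of $\theta$ is *$S$-invariant* if it is unchanged by $z\mapsto z+w$ whenever $w_S\in\operatorname{range}F_S$. These vectors $w$ form the space $\operatorname{range}F+\{w:w_S=0\}$, so enlarging $S$ preserves invariance.

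**Lemma 1** *Up to a null set, the space of $\theta$ is a countable disjoint union of open connected cells $\Omega$. Each cell has a path of the program and a set $S$ with the following properties.*

*(a) For $\theta\in\Omega$ and small $\sigma$, the program follows the path. Every input and result on it is regular, and either vanishes identically or has a leading coefficient without zeros in $\Omega$.*

*(b) $\Omega$ is $S$-invariant.*

*(c) Either $\|e\|\to\infty$ almost everywhere on $\Omega$, or $e$ converges on $\Omega$ to a limit $e_0$ such that*

$$e_0(X,\beta,z+w)=e_0(X,\beta,z)+L\delta\quad\text{whenever }w_S=F_S\delta.\tag{A.1}$$

*(d) For each $i\in S$, some result on the path or some coordinate of $e$ has a leading coefficient $h$ with $\partial h/\partial z_i\not\equiv0$ on $\Omega$.*

**Proof.** The inputs $x_{ij}$, $y_i$ and $\sigma$ have leading coefficients $x_{ij}$, $q_\beta(x_i)$ and $1$. Begin with $S=\emptyset$ and the connected components of the set where none of these vanishes. We maintain (a), (b) and (d) one step at a time.

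At a branch, the sign for small $\sigma$ is the constant sign of the leading coefficient, or zero if the quantity vanishes identically. The whole cell therefore takes one branch. A product, quotient or square root is regular. It either vanishes identically or has as leading coefficient the product, quotient or root of the earlier ones. These steps need no change to the cell.

A sum or difference $v\not\equiv0$ is regular, but its leading coefficient $h$ may have zeros. The identity

$$F^T\nabla_zv=\sigma\nabla_\beta v\tag{A.2}$$

holds for the inputs, and hence for all results by the chain rule. Dividing by $s^a$ and letting $s\to0$ gives $F^T\nabla_zh=0$. Add to $S$ every $i$ with $\partial h/\partial z_i\not\equiv0$. The affine spaces $\{(X,\beta,z+w):w_S\in\operatorname{range}F_S\}$ through points of $\Omega$ lie in $\Omega$, and $h$ is now constant on each of them.

Replace $\Omega$ by the components of $\{h\ne0\}$. They are $S$-invariant, because those affine spaces are connected. A nonzero analytic function on a connected open set has a null zero set. Hence only a null set is lost, and (d) persists on each component.

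At the end of the path, the coordinates of $e$ are regular. If one of them has a negative exponent $a$, then $\|e\|\to\infty$ almost everywhere. Otherwise $e$ extends analytically to $s=0$, with value $e_0$. Applying (A.2) to $\hat\gamma$ gives

$$(\partial e/\partial z)F-\sigma\,\partial e/\partial\beta=L,$$

so $(\partial e_0/\partial z)F=L$. Add to $S$ every $i$ with $\partial e_0/\partial z_i\not\equiv0$. This preserves (d), since a nonzero coordinate of $e_0$ is a leading coefficient. If $w_S=F_S\delta$, then $w-F\delta$ vanishes on $S$, and integration along the segment from $z$ to $z+w$ gives (A.1). ∎

From now on, results that vanish identically on a cell are replaced by the constant zero. For $\theta\in\Omega$ and small $\sigma$, the remaining divisors and radicands are nonzero. Every result is then an analytic function of $(X,y)$ near the data point.

**Lemma 2** *Fix a cell and let $k=|S|$. There are linear combinations $g_\sigma(X,y)$ of the results on its path, vectors $c_\sigma$, and a function $G$ analytic near $\Omega\times\{0\}$, such that*

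$$g_\sigma(X,F\beta+\sigma z)=\sigma G(\theta,s)+c_\sigma^T\beta\tag{A.3}$$

*and $\lambda_i=\partial G(\cdot,0)/\partial z_i\not\equiv0$ for every $i\in S$. At $y=F\beta+\sigma z$, locally uniformly in $\theta$ as $\sigma\to0$,*

$$\partial g_\sigma/\partial y_i\to\lambda_i,\qquad\nabla_{x_i}g_\sigma\to-\lambda_i\nabla q_\beta(x_i).\tag{A.4}$$

*Moreover, $kp\le2T$.*

**Proof.** List the nonzero results and coordinates of $e$ as $v_l=s^{a_l}G_l$, with a common $s$. By Lemma 1(d), a combination $G=\sum_lc_lG_l$ has the required property for all coefficient vectors outside finitely many proper subspaces. Now $\sigma G=\sum_lc_ls^{-a_l}\sigma v_l$, and each coordinate of $\sigma e$ is a result minus a linear function of $\beta$. This gives (A.3). Differentiating it in $z_i$ and in $x_i$ gives

$$\partial g_\sigma/\partial y_i=\partial G/\partial z_i,\qquad\nabla_{x_i}g_\sigma+(\partial g_\sigma/\partial y_i)\nabla q_\beta(x_i)=\sigma\nabla_{x_i}G,$$

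and hence (A.4).

Choose $\theta$ at which, for all $i\in S$, both $\lambda_i$ and every coordinate of $\nabla q_\beta(x_i)$ are nonzero. By (A.4), $g_\sigma$ depends on all $kp$ inputs $x_{ij}$ with $i\in S$. Each of them must be an operand, and a step has at most two operands. ∎

The next lemma is a third-order form of the arguments of Strassen (1973a) and Baur and Strassen (1983).

**Lemma 3** *Let $g$ be a linear combination of the results of $T$ arithmetic steps. At a point where all divisors are nonzero and all radicands are positive, the trilinear form $D^3g$ has rank at most $9T$.*

**Proof.** Use $ab=\{(a+b)^2-(a-b)^2\}/4$ and $a/b=a\cdot b^{-1}$. The computation becomes at most $3T$ univariate steps $w_l=\varphi_l(a_l)$, where $a_l$ is affine in the inputs and the earlier $w_j$. Put $\alpha_l=Da_l$. From

$$D^2w_l=\varphi_l''\,\alpha_l\otimes\alpha_l+\varphi_l'\,D^2a_l,$$

all second derivatives lie in the span of the $\alpha_j\otimes\alpha_j$. The form $D^3w_l$ is the sum of $\varphi_l'''\alpha_l^{\otimes3}$, the three placements of $\varphi_l''\,\alpha_l\otimes D^2a_l$, and $\varphi_l'D^3a_l$. By induction, all third derivatives lie in the linear space of forms

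$$\sum_j\big(\psi_j\otimes\alpha_j\otimes\alpha_j+\alpha_j\otimes\psi_j'\otimes\alpha_j+\alpha_j\otimes\alpha_j\otimes\psi_j''\big),$$

where $\psi_j,\psi_j',\psi_j''$ are arbitrary linear forms. Each such form has rank at most $9T$. ∎

The free values $q_\beta(x_i)$ will cost us $k$ linear conditions on each of $u$ and $v$ in (2.2). Matrix multiplication survives such conditions.

**Lemma 4** *Let $r\ge4$, and let $\mathcal U,\mathcal V\subseteq(\mathbb R^r)^k$ be subspaces of codimension at most $k$. The form $\sum_iu_i^TBv_i$, restricted to $u\in\mathcal U$ and $v\in\mathcal V$, has border rank at least $R(r-3,\lceil k/2\rceil)$.*

**Proof.** Define subspaces of $\mathbb R^r$ by

$$\mathcal U_i=\{u_i:u\in\mathcal U,\ u_l=0\text{ for }l<i\},\qquad\mathcal V_i=\{v_i:v\in\mathcal V,\ v_l=0\text{ for }l>i\}.$$

Their dimensions sum to $\dim\mathcal U$ and $\dim\mathcal V$, so $\sum_i(\operatorname{codim}\mathcal U_i+\operatorname{codim}\mathcal V_i)\le2k$. The set $I$ of indices whose summand is at most 3 therefore has at least $\lceil k/2\rceil$ elements.

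A generic linear map $P:\mathbb R^r\to\mathbb R^{r-3}$ is surjective on every $\mathcal U_i$ and $\mathcal V_i$ with $i\in I$. Hence there are linear maps $\alpha_i:\mathbb R^{r-3}\to\mathcal U$ and $\gamma_i:\mathbb R^{r-3}\to\mathcal V$, supported on the blocks $l\ge i$ and $l\le i$ respectively, with $P\alpha_i(a)_i=a$ and $P\gamma_i(b)_i=b$. Substitute

$$B=P^TB'P,\qquad u=\sum_{i\in I}\eta^{-i}\alpha_i(a_i),\qquad v=\sum_{j\in I}\eta^j\gamma_j(b_j).$$

The $(i,j)$ term vanishes if $j<i$, equals $a_i^TB'b_i$ if $j=i$, and is $O(\eta)$ if $j>i$. As $\eta\to0$, the form tends to $\sum_{i\in I}a_i^TB'b_i$. Neither linear substitutions nor limits increase border rank. ∎

**Proof of Theorem 1.** We first show that $k=|S|$ is at most $k(T)$ on every cell. Lemma 2 gives $kp\le2T$. If $p<20$, then $R(p,k)\le kp^2\le40T$. So let $p\ge20$ and $r=\lfloor p/2\rfloor$, and let $x'$ and $x''$ be the first $r$ and the next $r$ coordinates of $x$.

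Fix a point of $\Omega$ at which $\lambda_i\ne0$ for all $i\in S$. Hold $z$ fixed and put $\Phi(X,\beta)=(X,F\beta+\sigma z)$. Consider three kinds of directions:

- $B\in\mathbb R^{r\times r}$ changes $\beta$ by adding $x'^TBx''$ to $q_\beta(x)$;
- $u=(u_i)_{i\in S}$ moves each $x_i'$ by $u_i$;
- $v=(v_i)_{i\in S}$ moves each $x_i''$ by $v_i$.

The mixed derivatives $\Phi_{uv}$, $\Phi_{Bv}$, $\Phi_{Bu}$ and $\Phi_{Buv}$ vanish outside the coordinates $y_i$ with $i\in S$. In coordinate $y_i$ they equal, respectively,

$$u_i^THv_i,\qquad x_i'^TBv_i,\qquad u_i^TBx_i'',\qquad u_i^TBv_i,$$

where $H$ is an $r\times r$ block of the Hessian of $q_\beta$. Let $\xi_i$ be the differential of $(\partial g_\sigma/\partial y_i)\circ\Phi$. The chain rule gives

$$\begin{aligned}D^3(g_\sigma\circ\Phi)[B,u,v]={}&D^3g_\sigma[\Phi_B,\Phi_u,\Phi_v]+\sum_{i\in S}\xi_i(B)\,u_i^THv_i\\&+\sum_{i\in S}\big\{\xi_i(u)\,x_i'^TBv_i+\xi_i(v)\,u_i^TBx_i''\big\}+\sum_{i\in S}\frac{\partial g_\sigma}{\partial y_i}\,u_i^TBv_i.\end{aligned}\tag{A.5}$$

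By (A.3), the left side is $O(\sigma)$. On the right, the first term has rank at most $9T$ by Lemma 3, and the second has rank at most $kr\le T$.

Let $P_\sigma$ and $Q_\sigma$ be the orthogonal projectors onto $\{u:\xi_i(u)=0,\ i\in S\}$ and $\{v:\xi_i(v)=0,\ i\in S\}$. Substituting $P_\sigma u$ and $Q_\sigma v$ removes the third term of (A.5). Along some sequence $\sigma\to0$, the projectors converge to projectors $P$ and $Q$ of corank at most $k$. By (A.4), the form

$$\sum_{i\in S}\lambda_i(Pu)_i^TB(Qv)_i$$

therefore has border rank at most $10T$. Absorbing the nonzero $\lambda_i$ into the blocks of $Pu$ and applying Lemma 4 gives $R(r-3,\lceil k/2\rceil)\le10T$. Since $p\le3(r-3)$, the form (2.2) splits into $3\cdot3\cdot2$ blocks of at most this size. Thus $R(p,k)\le180T$.

We turn to the distributional statements. By Fubini's theorem, for almost every $(X,\beta)$, almost every $z$ lies in a cell and obeys Lemma 1(c). This holds simultaneously for the countably many programs in the list. Fix such an $(X,\beta)$ and condition on the program, whose choice is independent of $z$. Let $S$ be the set attached to the cell containing $\theta$. On divergent cells put $\Delta=\infty$.

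Consider a convergent cell with set $S$ whose section at $(X,\beta)$ is nonempty. Taking $w=0$ in (A.1) shows that $S$ is feasible. For every $z$, put $\delta(z)=M(S)^+F_S^Tz_S$, and let $z^\circ$ be the residual $z_S-F_S\delta(z)$ padded with zeros. Then $(z-z^\circ)_S=F_S\delta(z)$. By Lemma 1(b), $z$ lies in the cell exactly when $z^\circ$ does. On the cell, (A.1) gives

$$e_0(X,\beta,z)=L\delta(z)+\Delta,\qquad\Delta:=e_0(X,\beta,z^\circ).$$

Feasibility gives $L\hat\beta(S)-L\beta=\sigma L\delta(z)$, which proves (ii). The vector $L\delta(z)$ is $N(0,V(S))$ and is independent of $z^\circ$, while membership in the cell and $\Delta$ are functions of $z^\circ$. Summing over cells and programs proves (iii). ∎

**Proof of Corollary 1.** For almost every $X$, Theorem 1 applies at almost every $\beta$. If $P(\Delta=\infty)>0$, Fatou's lemma gives $E\|e\|^2\to\infty$. Otherwise, for every vector $c$, Fatou's lemma and Theorem 1 give

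$$\liminf_{\sigma\to0}E(c^Te)^2\ge E\,c^TV(S)c+E(c^T\Delta)^2.$$

Both claims follow, with $\pi$ the law of $S$. ∎

**Proof of Theorem 2.** We use two standard facts. Each holds with probability at least $1-1/k$ when $C$ is large enough.

First, $\Pi$ preserves the squared lengths of $k$ given vectors within factors $1/2$ and $3/2$ (Achlioptas, 2003). Second, suppose that at most $k$ rows $f_i$ have nonsingular Gram matrix $M$. If they are kept independently with probabilities $\pi_i\ge\min\{1,(C/3)f_i^TM^{-1}f_i\log k\}$ and scaled by $\pi_i^{-1/2}$, then the new Gram matrix lies between $M/2$ and $3M/2$ (Tropp, 2012; Cohen et al., 2015).

Write $f_i=f(x_i)$ and $M_j=M(S_j)$. Suppose that $M_{j+1}/2\preceq Z_{j+1}^TZ_{j+1}\preceq3M_{j+1}/2$, as holds for $j+1=J$. By the first fact, $\ell_i$ is within a factor 3 of $a_i=f_i^TM_{j+1}^{-1}f_i$. Since $a_i\ge f_i^TM_j^{-1}f_i$, the second fact gives the same bounds at level $j$. The total failure probability is $O(k^{-1}\log k)$.

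Next we bound the number of kept rows. The $a_i$ with $i\in S_{j+1}$ sum to $m$. There are at most $|S_{j+1}|$ other rows in $S_j$, and for these we use $\min(1,a_i)\le2a_i/(1+a_i)$. The ratio $a_i/(1+a_i)$ is the leverage of $i$ in $S_{j+1}\cup\{i\}$, whose mean is $m/(|S_{j+1}|+1)$ by exchangeability. Hence $E\sum_{i\in S_j}\min(1,a_i)\le3m$. The expected number of rows kept before any failure is thus $O(m\log^2k)$. By Markov's inequality, the cap is exceeded with probability $O(1/\log k)$.

The algorithm uses $O(\log^2k)$ products of $F_S$ or $F_S^T$ with a vector, and $O(\log^3k)$ products and inversions of $m\times m$ matrices. The sketches take $O(m^2\log^4k)$ operations, and rounding by binary search takes $O(k\log^2k)$. This gives the stated cost.

Finally, fix successful random choices and put $M=M(S)$. Every $b_l$ is linear and unbiased. Since $\pi_i\ge1/k$,

$$E\|b_0-\beta\|_M^2\le\sigma^2k\operatorname{tr}(MN^{-1})\le2km\sigma^2.$$

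By the Gauss–Markov theorem, $\operatorname{Cov}(b_l)=\sigma^2M^{-1}+\operatorname{Cov}\{b_l-\hat\beta(S)\}$. Each iteration multiplies $b_l-\hat\beta(S)$ by $I-N^{-1}M/2$, which has $M$-norm at most $2/3$. After $C\log k$ iterations, $E\|b_l-\hat\beta(S)\|_M^2\le\sigma^2/k$. Hence $\operatorname{Cov}\{b_l-\hat\beta(S)\}\preceq\sigma^2M^{-1}/k$. ∎

**Proof of Corollary 2.** For almost every $X$, every $m$ rows of $F$ are independent. List Algorithm 1, followed by multiplication by $L$, for every set $S$ of size $k$ and every value of the random choices. Let the rule pick an optimal $S$ and successful choices. Theorem 2 gives the first claim. For the second, Corollary 1 forces $k(T)>k$, so $180T\ge R(p,k)$. ∎

For Theorem 3, define

$$\phi_j(t)=\max\{t+2j(\kappa-t)/\nu,\ 2+2j(\kappa-2)/\nu\},\qquad2<t\le\kappa.$$

Below, $c$ and $C$ are positive constants that depend only on $\nu$ and the eigenvalue bounds for $\Sigma$.

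**Lemma 5** *In the setting of Theorem 3, let $L=L_j$ and $k=p^{t+o(1)}\le n$, where $2<t\le\kappa$. With probability tending to one, $A(k)\ge p^{j-\phi_j(t)-o(1)}$. If $k\le n/2$, then with probability tending to one, the set $S^*$ of the first $k$ rows and the $k$ longest other rows satisfies $\operatorname{tr}V(S^*)\le p^{j-\phi_j(t)+o(1)}$.*

**Proof.** Write $x_i=\zeta_ig_i$, with $g_i\sim N(0,\Sigma)$ independent of $\zeta_i$. If $\nu=\infty$, then $\zeta_i=1$. Otherwise $\zeta_i$ has density proportional to $u^{-\nu-1}\exp\{-\nu/(2u^2)\}$. Since $n$ is polynomial in $p$, with probability tending to one $cp\le\|g_i\|^2\le Cp$ for all $i$.

*Lower bound.* For finite $\nu$ and large $C$, the number of $\zeta$'s above $C(n/i)^{1/\nu}$ is binomial with mean at most $i/10$. It reaches $i$ with probability at most $2^{-i}$. So, with probability tending to one, the $i$th largest row norm satisfies

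$$\|x\|_{(i)}^2\le Cp(n/i)^{2/\nu}\quad\text{for all }i\ge p/2.$$

The same bound holds for $\nu=\infty$.

Let $S$ be feasible with $|S|\le k$. Let $m_j\asymp p^j$ be the number of rows of $L_j$, and put $K=L_jM(S)L_j^T$. Treating the other coefficients as known cannot increase the variance, so $V(S)\succeq K^{-1}$. The $l=\lfloor m_j/2\rfloor$ longest rows of $S$ contribute a matrix of rank at most $l$ to $K$. The $m_j-l$ smallest eigenvalues of $K$ therefore sum to at most the trace contributed by the other rows. Since $\|L_jf(x)\|^2\le\|x\|^{2j}$, this trace is at most

$$Cp^j\sum_{l<i\le k}(n/i)^{2j/\nu}\le Cp^j\log k\,\max_{l<i\le k}i(n/i)^{2j/\nu}\le p^{j+\phi_j(t)+o(1)}.$$

Here the maximum is attained at an endpoint, and at $i=k$ when $j=1$ because $\nu\ge2$. The Cauchy–Schwarz inequality gives $\operatorname{tr}K^{-1}\ge(m_j/2)^2p^{-j-\phi_j(t)-o(1)}$, as required.

*Upper bound.* Suppose first that $\nu<\infty$. Let $b$ be either $p^2\log p$ or $k/\log p$. Put $a=(n/b)^{1/\nu}$ and $I=\{i:a\le\zeta_i\le2a\}$. With probability tending to one, $|I|\ge cb$. Any row at least as long as a row of $I$ has $\zeta_i\ge ca$, and with probability tending to one there are at most $Cb\le k$ such rows. Hence $I\subseteq S^*$.

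Given $I$, its rows are i.i.d., and $\zeta/a$ has a density on $[1,2]$ that is bounded below by a constant. For every quadratic $q$, Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $E(q^4\mid\zeta)\le81\{E(q^2\mid\zeta)\}^2$. Also, $E(q^2\mid\zeta)$ is a nonnegative polynomial of degree at most four in $\zeta/a$, so its maximum on $[1,2]$ is at most $C$ times its mean. Thus $Eq^4\le C(Eq^2)^2$ under the conditional law.

Oliveira (2016) proved that, under this moment condition, $N\ge C'\{m+\log(2/\eta)\}$ independent rows satisfy $N^{-1}\sum f(x_i)f(x_i)^T\succeq\frac12Eff^T$ with probability at least $1-\eta$. The constant $C'$ depends only on $C$. This applies here because $|I|/m\to\infty$.

If $q_\beta(x)=\beta_0+w^Tx+x^TBx$ with $B$ symmetric, then

$$Eq_\beta^2\ge E\operatorname{Var}(q_\beta\mid\zeta)\ge a^2w^T\Sigma w+2a^4\operatorname{tr}\{(B\Sigma)^2\}\ge ca^{2j}\|L_j\beta\|^2.$$

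Hence $M(S^*)\succeq cba^{2j}L_j^TL_j$, and $\operatorname{tr}V(S^*)\le Cm_j/\{b(n/b)^{2j/\nu}\}$. The two choices of $b$ give the two terms of $\phi_j(t)$. For $\nu=\infty$, the same argument applies with $I$ the first $k$ rows, $b=k$ and $a=\zeta=1$. ∎

**Proof of Theorem 3.** Since $\omega(2)\le\omega(1)+1<\tau$, continuity gives $\rho>2$. Lemma 5, with $k=n$ and with $k=\lfloor n/2\rfloor$, gives $A(n)=p^{j-\phi_j(\kappa)+o(1)}$. Direct calculation gives $\phi_j(\kappa)-\phi_j(\rho)=e_j$.

If $\rho<t\le\kappa$, then $\omega(t)>\tau$, so $R(p,\lceil p^t\rceil)>180T$ for large $p$. Together with $k(T)\le n$, this shows that $k(T)\le p^{\rho+o(1)}$. As $X$ has a density, Corollary 1 and Lemma 5 prove (i).

For (ii), computing the norms and selecting the longest rows takes $O(np)$ steps. Algorithm 1 costs $p^{\max\{\omega(\rho),2\omega(1)\}+o(1)}$. Both are within the budget. Theorem 2 and Lemma 5 give the stated efficiency with probability tending to one over $X$ and the random choices. By averaging, some fixed value of those choices succeeds with at least the same probability over $X$. Fixing it yields a single program. ∎

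**Proof of Theorem 4.** The distributional part of the proof of Theorem 1 used only Lemma 1. It therefore suffices to bound $k=|S|$ on each cell.

Without square roots we may take $s=\sigma$. All results, leading coefficients and $\lambda_i$ are then rational functions, and (A.3) is an identity of rational functions. Let $\mathcal Z$ be a proper complex algebraic set outside which the leading coefficients of the inputs and nonzero results, and the $\lambda_i$ with $i\in S$, are defined and nonzero. By induction along the path, each nonzero result is a power of $\sigma$ times a nonvanishing holomorphic function near $(\theta,0)$, for every complex $\theta\notin\mathcal Z$. Hence $G$ is holomorphic there, and (A.4) holds locally uniformly outside $\mathcal Z$.

Fix generic values of $\beta$, $z$ and the $x_i$ with $i\notin S$. The top-degree parts of the partial derivatives of $q_\beta$ then have no common nonzero root. So $(x_i)_{i\in S}\mapsto(\nabla q_\beta(x_i))_{i\in S}$ is a finite map of $\mathbb C^{kp}$ of degree $(d-1)^{kp}$. Its fiber over a generic point $(c_i)_{i\in S}$ consists of $(d-1)^{kp}$ points with nonsingular Jacobian, and it avoids $\mathcal Z$. Consider the system

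$$y_i=q_\beta(x_i)+\sigma z_i,\qquad\nabla_{x_i}g_\sigma+c_i\,\partial g_\sigma/\partial y_i=0,\qquad i\in S.\tag{A.6}$$

After the $y_i$ are eliminated, the remaining left sides converge, near each point of the fiber, to $\lambda_i\{c_i-\nabla q_\beta(x_i)\}$. Nonsingular zeros persist under locally uniform holomorphic perturbations. For small $\sigma$, (A.6) therefore has at least $(d-1)^{kp}$ isolated solutions at which no divisor vanishes.

Reverse differentiation (Baur & Strassen, 1983) computes $g_\sigma$ and its gradient by linear operations and at most $3T$ multiplications and divisions, dividing only by the original divisors. Introduce one unknown and one quadratic equation for each of these operations. Then (A.6) adds $k$ equations of degree $d$ and some linear equations, and the solutions above remain isolated. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees. Hence

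$$(d-1)^{kp}\le2^{3T}d^k.$$

For $d\ge5$ and $p\ge2$, we have $(d-1)^p/d\ge d^{5p/6-1}\ge d^{p/3}$. This gives $k\le9T/(p\log_2d)$.

Finally, let $L=Ef(x_1)^T$. For feasible $S$, $V(S)=\sup_b(Lb)^2/b^TM(S)b$, and taking for $b$ the constant polynomial gives $V(S)\ge1/|S|$. The vector $L^T$ is the column of $\Gamma=Ef(x_1)f(x_1)^T$ that belongs to the constant monomial. Hence $nA(n)\to L\Gamma^{-1}L^T=1$ almost surely. Corollary 1 now gives $\operatorname{eff}(\hat\gamma)\le\{1+o(1)\}\,9T/(np\log_2d)$. ∎
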